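# Privacy via Secret Pruning Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether magnitude pruning, with no added noise, can be differentially private when the dense weights are public. The only secret is then the pruning threshold. We answer the question, up to constant factors, for a Gaussian ReLU layer on $d$ pixels whose activations are rounded to about $B$ levels. If each neuron has its own uniformly random threshold, the largest private width is $d/B$ for $B\le d^{1/6}$, then $d^{7/6}/B^2$ for $B\le d^{1/2}$, and then $d^{1/2}/B^{2/3}$ for $B\le d^{3/4}$. Beyond $\frac34\log_2 d$ bits of precision, a constant number of neurons reveals a pixel. Pruning therefore matches Gaussian noise at constant precision and falls behind it as the precision grows. The proof views a neuron as a random walk indexed by its threshold, and shows that privacy is governed by the regularity of the local time of this walk.

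## 1 Introduction

In distributed learning, a client often sends hidden-layer activations in place of raw data, and these activations can be inverted [MV15]. Adding noise gives differential privacy [DMNS06] but costs accuracy. Magnitude pruning also perturbs the activations, and networks tolerate it well [HMD16].

Huang, Su, Ravi, Song, Arora and Li [HSR+20] proposed pruning as a substitute for noise. Their theorem states that a pruned Gaussian layer with small weights is close to a private function. That function contains Laplace noise, so the theorem does not say whether the pruned layer itself is private. Their experiments address the pruned layer directly: the attacker knows the dense network, and the pruned network is kept secret.

This threat model has an unusual feature. Without retraining, the dense weights determine the pruned weights once the threshold is known. The attacker knows the order in which weights are removed, and lacks only the point at which removal stopped. We ask: *how much privacy can that secret provide?*

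Our approach is to let the threshold move. As it decreases, weights return one at a time, and the pre-activation of a neuron performs a public random walk. A secret threshold samples this walk at a secret time, so the output distribution is the occupation measure of the walk.

We make three contributions. First, we prove that independent uniform thresholds, one per neuron, give differential privacy up to an explicit width $m_*$ that depends on the output precision. We know of no earlier guarantee of this kind for magnitude pruning with public weights.

Second, we give an efficient attack showing that $m_*$ is optimal up to a constant factor. At low and at high precision, the attack works against every way of drawing the thresholds independently of the layer.

Finally, we compare pruning with its alternatives. A single secret threshold for the whole layer improves on plain rounding by at most a logarithmic factor. Separate thresholds do much better, but they match Gaussian noise only at constant precision.

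**Roadmap.** Section 2 defines the model. Section 3 states the main result and sketches its proof. Section 4 compares pruning with noise, Section 5 discusses earlier work, and Section 6 concludes. Appendix A collects probability tools and Appendix B studies the walk. Appendix C proves an anti-concentration bound, Appendix D bounds the sensitivity of one neuron, and Appendix E proves the main results.

## 2 Backgrounds

**Notations.** Fix $\rho\in(0,1)$ and $0<\alpha<\beta$. The positive constants $c,C$ depend only on these three numbers and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Throughout, $d$ is sufficiently large and $\phi(z)=\max\{z,0\}$. Total variation distance is denoted by TV.

### 2.1 Differential privacy

Inputs are images that are not almost blank:
$$\mathcal X=\{x\in[0,1]^d:\|x\|_2^2\ge\rho d\}.$$
Two inputs are *neighbors* if $\|x-y\|_1\le1$, which allows an arbitrary change of one pixel. The pixel range is the one used in the sensitivity analysis of [HSR+20].

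**Definition 2.1** ([DKM+06]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $x,y\in\mathcal X$ and all events $F$,
$$\Pr[\mathcal M(x)\in F]\le e^\epsilon\Pr[\mathcal M(y)\in F]+\delta.$$

### 2.2 Magnitude-based pruning

**Algorithm 1** (pruning with secret thresholds; width $m$, grid step $h$).

1. Draw $A\in\mathbb R^{m\times d}$ with i.i.d. $\mathcal N(0,1)$ entries, and i.i.d. biases $b_i$ uniform on $[0,h]$.
2. Draw secret thresholds $a_1,\dots,a_m\in[\alpha,\beta]$, independently of $(A,b)$.
3. Set $\widetilde A_{ij}=A_{ij}\mathbf 1[|A_{ij}|>a_i]$.
4. Let $Y_i$ be the integer nearest to $\phi((\widetilde Ax)_i+b_i)/h$.
5. Release $\mathcal M(x)=(A,b,Y)$.

The thresholds are called *uniform* if they are i.i.d. uniform on $[\alpha,\beta]$. The window $[\alpha,\beta]$ corresponds to a fixed range of sparsities, such as 85% to 95%.

Activations have size about $\sqrt d$, so they occupy about $B=\sqrt d/h$ grid levels. Some rounding is necessary, because each neuron has only $d+1$ pruned versions and an attacker can try them all against an exact output.

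## 3 Main result

**Definition 3.1** (critical width). Let
$$\Gamma(\ell)=\ell+(d\min\{\ell,1\})^{1/3},\qquad v=\frac{\Gamma(h)}{\max\{h,1\}},\qquad m_*=\frac{h\sqrt d}{v}.$$
In terms of the number of levels,
$$m_*\asymp\begin{cases}d/B,&1\le B\le d^{1/6},\\ d^{7/6}/B^2,&d^{1/6}\le B\le d^{1/2},\\ d^{1/2}/B^{2/3},&d^{1/2}\le B\le d^{3/4}.\end{cases}$$

**Theorem 3.2** (summary of Theorems E.1 and E.2). *Let $1\le B\le d^{3/4}$, $\epsilon\ge0$ and $\delta\in(0,1)$. With uniform thresholds, Algorithm 1*

1. *is $(\epsilon,\delta)$-differentially private if $m\le c\,\delta^2m_*$;*
2. *is not $(\epsilon,\delta)$-differentially private if $m\ge Ce^\epsilon m_*/(1-\delta)$.*

Theorem E.1 also gives the Gaussian-type trade-off $\epsilon=O(\sqrt{(m/m_*)\log(2/\delta)})$, for $\delta$ down to a small negative power of $m_*$.

**Proof Sketch.** The following picture explains the exponents. The walk makes about $d$ steps of constant size, so it visits a typical grid cell about $h\sqrt d$ times. For wide cells, a unit shift changes this count by about $(h\sqrt d)^{1/2}$, as it would for Brownian local time. The squared relative change is $1/(h\sqrt d)=B/d$, which gives the first regime.

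The other regimes arise because the steps are sorted. Consecutive magnitudes differ by about $1/d$. On a binary image, $n$ consecutive steps therefore stay within about $n^{3/2}/d$ of a lattice. At resolution $h\le1$, the walk looks like a lattice walk for $(dh)^{2/3}$ steps, and its visits to a cell come in clusters of size $(dh)^{1/3}$. At $h=d^{-1/4}$ a cell contains only a constant number of clusters, and privacy is lost.

The formal proof establishes two claims.

**Claim 3.3.** *For one neuron and any two neighbors, the squared Hellinger distance between the releases is at most $C/m_*$.*

**Claim 3.4.** *For binary neighbors, one neuron yields a score with opposite means under the two inputs. Its squared mean is at least $c/m_*$ times its second moment.*

For Claim 3.3, a Fourier estimate bounds the difference between the two occupation times of each cell. The main difficulty is that the Hellinger distance divides by an occupation time, which can be very small. We control such cells by martingale arguments. For Claim 3.4, the mean of the score is an integral over frequencies whose integrand is nonnegative up to an exponentially small error. We bound it from below near the frequencies $2\pi l/a_i$, $l=0,1,2,\dots$

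## 4 Magnitude-based pruning vs. adding noise

For every $x\in\mathcal X$, pruning changes each pre-activation by at least $\kappa d$ in mean square, where $\kappa=\rho\,\mathbb E[A_{11}^2\mathbf 1_{|A_{11}|\le\alpha}]$. Suppose that we instead add $\mathcal N(0,\kappa d)$ noise to the dense pre-activations. The Kullback–Leibler divergence between neighboring releases is then at most
$$\mathbb E\|A(x-y)\|_2^2/(2\kappa d)\le m/(2\kappa d).$$

Rounding alone also gives some privacy. Since the bias is uniform, passing to a neighbor changes $Y_i$ with probability at most $\mathbb E|(\widetilde A(x-y))_i|/h\le1/h$. Hence $\mathrm{TV}\le m/h$, even with public thresholds.

For a fixed budget and $B\le\sqrt d$, the guarantees compare as follows, up to constants.

| Source of privacy | Private width |
|---|---|
| Rounding only | at least $\sqrt d/B$ |
| One secret threshold per layer (Theorem E.3) | at most $(\sqrt d/B)\log d$ |
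| One uniform threshold per neuron | exactly $\min\{d/B,\ d^{7/6}/B^2\}$ |
| Gaussian noise of no greater distortion | at least $d$ |

This does not contradict the experiments of [HSR+20], which evaluate one inversion attack on trained networks.

## 5 Related work

**Pruning and differential privacy.** The closest work is [HSR+20], from which we take the Gaussian layer and the threat model. Adamczewski and Park [AP23] combine pruning with noisy training. Dropout has been used to protect training data, together with added noise [JKTW15] or in its Gaussian form [EC17]. Blocki, Blum, Datta and Sheffet [BBDS12] showed that a random projection can itself be private. Their matrix is secret, whereas ours is published. Koyuncu [Koy26] analyzes the distortion caused by neuronwise magnitude pruning.

**Attacks on compressed models.** Hoefler, Mueller and Samek [HMS26] reconstruct inputs from sparsified activations. Fernández-Hernández et al. [FPM+27] compare a public model with its compressed version to learn about calibration data. Both studies are empirical, and neither determines a threshold for differential privacy.

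**Local times.** A pruned pre-activation is a modulus-trimmed sum; see [GP87] for limit laws of such sums. We need a different object, namely the occupation measure over all trimming levels with the summands held fixed. The square-root roughness behind our first regime is classical [Ray63, Kni63, KS79]. Lemma A.2 is a variant of Kac's moment method [FP99]. Appendices C and D use standard Tanaka and Feynman–Kac arguments [RY99]. We have not seen the cube-root clustering of the sorted walk elsewhere.

## 6 Conclusions

Secret thresholds make magnitude pruning differentially private without added noise. The protection depends strongly on precision: at first each extra bit halves the admissible width, and after $\frac34\log_2d$ bits only constant width remains.

Our guarantee covers one release through an untrained layer, on an input chosen independently of the weights. It does not give negligible $\delta$. Retraining and reuse of thresholds are left open. In the middle regime we prove the matching attack only for uniform thresholds, and we do not know the best threshold distribution there.

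## A Probability tools

Set $\gamma=21/10$. For laws $P,Q$ with densities $p,q$, define the metric $H(P,Q)=\|p^{1/\gamma}-q^{1/\gamma}\|_{L^\gamma}$. It satisfies
$$H(P,Q)^\gamma\asymp\int\frac{|p-q|^\gamma}{(p+q)^{\gamma-1}}.\tag{1}$$

**Lemma A.1** (composition). *Suppose $H(P,Q)\le\mu$. Then $\mathrm{TV}(P^m,Q^m)\le C\mu\sqrt m$. Moreover, $P^m(F)\le e^\epsilon Q^m(F)+\delta$ for all $F$, provided that $\delta\in(0,1)$ and*
$$C\big(m\mu^2+\mu\sqrt{m\log(2/\delta)}+\mu m^{1/\gamma}\delta^{-1/2}\big)\le\epsilon\le1.$$

*Proof.* Let $\Theta=(p-q)/(p+q)$. By (1), $\int(p+q)|\Theta|^\gamma\le C\mu^\gamma$, and Hölder's inequality gives $\int(p+q)\Theta^2\le C\mu^2$. The last integral bounds the squared Hellinger distance, which is subadditive over products. This proves the first statement.

Take $\theta=C\mu(m/\delta)^{1/\gamma}$. By Markov's inequality, under $P^m$ all coordinates have $|\Theta|\le\theta$ except with probability $\delta/2$. The hypothesis ensures $\theta\le1/2$. Let
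$$L=\log\frac{1+\Theta}{1-\Theta}\cdot\mathbf 1[|\Theta|\le\theta].$$
Then $|L|\le3\theta$ and $\mathbb E_PL^2\le C\mu^2$. Since $\int(p+q)\Theta=0$,
$$\mathbb E_PL=\int_{|\Theta|\le\theta}(p+q)(\Theta+O(\Theta^2))\le C\mu^2+C\mu^\gamma\theta^{1-\gamma}\le C\mu^2+\theta/m.$$
By Bernstein's inequality, except with a further probability $\delta/2$, the total log-likelihood ratio is at most $C(m\mu^2+\mu\sqrt{m\log(2/\delta)}+\theta\log(2/\delta))$. Finally, $\delta^{-1/\gamma}\log(2/\delta)\le C\delta^{-1/2}$. ∎

Let $\zeta$ be a bounded stopping time. We say that a bounded progressive process $g_t$ has *potential at most $G$* if
$$\Big|\mathbb E\Big[\int_\sigma^{\sigma'}g_t\,dt\ \Big|\ \mathcal F_\sigma\Big]\Big|\le G\quad\text{for all stopping times }\sigma\le\sigma'\le\zeta.$$

**Lemma A.2** (moments). *Let $g$ have potential at most $G$ and let $\tau\le\zeta$ be a stopping time. Put $Z_t=\int_\tau^tg$ and $V_t=\int_\tau^t|g|$. Conditionally on $\mathcal F_\tau$, for every $\lambda>0$,*
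$$\mathbb EZ_\zeta^2\le2G\,\mathbb EV_\zeta,\qquad\mathbb E[Z_\zeta^4;\,V_\zeta\le\lambda]\le12G^2\lambda^2.$$

*Proof.* For $k\in\{2,4\}$ and a stopping time $\sigma\in[\tau,\zeta]$,
$$Z_\sigma^k=k(k-1)\int_\tau^\sigma Z_t^{k-2}g_t\Big(\int_t^\sigma g\Big)dt.$$
Conditioning on $\mathcal F_t$ gives $\mathbb EZ_\sigma^k\le k(k-1)G\,\mathbb E\int_\tau^\sigma Z_t^{k-2}dV_t$. For $k=2$ this is the first bound.

Let $\sigma_\lambda$ be the first time that $V$ reaches $\lambda$, capped at $\zeta$. Then $\mathbb EZ_{\sigma_\lambda}^2\le2G\lambda$, and a change of variables gives
$$\mathbb EZ_{\sigma_\lambda}^4\le12G\int_0^\lambda\mathbb EZ_{\sigma_s}^2\,ds\le12G^2\lambda^2.$$
On $\{V_\zeta\le\lambda\}$ we have $Z_\zeta=Z_{\sigma_\lambda}$. ∎

Write $\|z\|_{2\pi}$ for the distance from $z$ to $2\pi\mathbb Z$.

**Lemma A.3.** *On an interval of length $L$ with endpoint $z_0$, the average of $1-\cos z$ is at least $c\min\{1,\|z_0\|_{2\pi}^2+L^2\}$.*

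*Proof.* The average is at least $1-|\sin(L/2)|/(L/2)\ge c\min\{1,L^2\}$. This suffices if $L\ge\|z_0\|_{2\pi}/2$. Otherwise $\|z\|_{2\pi}\ge\|z_0\|_{2\pi}/2$ throughout the interval. ∎

## B The pruning walk

In Appendices B–D we assume $d^{-1/4}\le h\le\sqrt d$. Note that $v\ge1$, and that $\Gamma(\ell)/\ell$ is nonincreasing and at least 1.

### B.1 Definition

Fix $J\subseteq\{1,\dots,d\}$ with $|J|\ge\rho d/3$. Call $x\in[0,1]^d$ *admissible* if $x_j\ge\rho/4$ for all $j\in J$. For neighbors $x,y\in\mathcal X$, we can choose $J$ so that the whole segment between them is admissible. Indeed, at least $\rho d/2$ pixels of $x$ are at least $\rho/2$, and at most $4/\rho$ pixels change by more than $\rho/4$.

Let $w$ be one row of $A$. A *sweep* starts at a level $u\in[\alpha,\beta]$ and moves as $u_t=u-t/d$ or as $u_t=u+t/d$. It ends on reaching the boundary of the window, at a time $T'\le T:=(\beta-\alpha)d$. Put
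$$X_t(x)=\sum_jx_jw_j\mathbf 1[\,|w_j|\text{ lies between }u\text{ and }u_t\,],$$
with endpoints included.

A weight is *revealed* at time $t$ if its magnitude exceeds $\beta$ or lies between $u$ and $u_t$. Let $\mathcal F_t$ be generated by the revealed weights, their indices, and any auxiliary randomness independent of $w$. Given $\mathcal F_t$, the other weights are i.i.d. Gaussians conditioned on being unrevealed. This also holds at stopping times, by the strong Markov property. A *walk* is a process $S_t=S_0+X_t(x)$, where $x$ is admissible and $x,S_0$ are $\mathcal F_0$-measurable.

Let $c_0=\rho\Pr[|w_1|<\alpha]/6$. Let $\zeta$ be the first time at which at most $c_0d$ indices of $J$ are unrevealed, capped at $T'$. Weights of magnitude below $\alpha$ are never revealed, so the Chernoff bound gives
$$\Pr[\zeta<T']\le e^{-cd}.\tag{2}$$

Each unrevealed index $j$ makes the walk jump by $\pm x_ju_t$, with a fair sign, at a common rate $\lambda_t/d$, where $\lambda_t\asymp1$. Hence $S$ is a martingale. If $\psi'$ is Lipschitz, the drift of $\psi(S_t)$ is $\mathcal L_t\psi(S_t)$, where
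$$\mathcal L_t\psi(z)=\int\psi''(z+s)k_t(s)\,ds,\qquad k_t(s)=\frac{\lambda_t}{2d}\sum_{j\text{ unrevealed}}(x_ju_t-|s|)_+.\tag{3}$$
The kernel $k_t$ is nonnegative and supported in $[-\beta,\beta]$. Its mass is always at most $C$, and is at least $c$ for $t<\zeta$.

### B.2 An integrated local limit theorem

**Lemma B.1.** *Let $\sigma\le\zeta$ be a stopping time, and condition on $\mathcal F_\sigma$ on the event $\{\zeta>0\}$. Let $W_n=S_{\sigma+n}-S_\sigma$, and let $\widetilde W_n$ be a centered Gaussian with the same variance $s_n^2$. Then $s_n^2\asymp n$, and every interval $I$ of length $\ell\ge d^{-1/4}$ satisfies*
$$\int_0^{T'-\sigma}\big|\Pr[W_n\in I]-\Pr[\widetilde W_n\in I]\big|\,dn\le C\,\Gamma(\ell).$$

*Proof.* Let $J'$ be the unrevealed part of $J$, so $|J'|\ge c_0d-1$. We have $W_n=\sum x_j\eta_j$ over unrevealed indices, with $\eta_j$ i.i.d. and symmetric. The variable $|\eta_j|$ has a density $q\asymp1$ on a band of length $n/d$ with endpoint $u_\sigma$. It is zero with the remaining probability, which is at least $c$. This gives $s_n^2\asymp n$ and
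$$\mathbb Ee^{i\theta\eta_j}=1-\Psi(\theta),\qquad\Psi(\theta)=\int(1-\cos\theta z)\,q(z)\,dz\in[0,2-c].$$
In particular, $|1-\Psi|\le e^{-c\Psi}$. Define
$$R(\xi)=\int_0^{T'-\sigma}\big|\mathbb Ee^{i\xi W_n}-e^{-s_n^2\xi^2/2}\big|\,dn.$$

First, we smooth the interval. Enlarge or shrink $I$ by $1/d$ at each end, and convolve its indicator with the uniform density on $[-1/d,1/d]$. This gives $F_-\le\mathbf 1_I\le F_+$ with
$$\int(F_+-F_-)=4/d,\qquad|\widehat F_\pm(\xi)|\le C\min\{\ell,|\xi|^{-1},d\xi^{-2}\}.$$
The density of $\widetilde W_n$ is at most $C/\sqrt n$. By Fourier inversion, the integral in the lemma is at most
$$Cd^{-1/2}+C\int\min\{\ell,|\xi|^{-1},d\xi^{-2}\}\,R(\xi)\,d\xi.\tag{4}$$

Second, suppose $|\xi|\le1/\beta$. The factors $1-\Psi(\xi x_j)$ and $\exp(-\xi^2x_j^2\mathbb E\eta_j^2/2)$ lie in $[0,1]$ and differ by at most $C\xi^4n/d$. For $j\in J'$, both are at most $e^{-c\xi^2n/d}$. Telescoping the products gives
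$$R(\xi)\le C\int_0^\infty n\xi^4e^{-cn\xi^2}dn\le C.$$
These frequencies contribute at most $C\ell$ to (4).

Third, suppose $|\xi|\ge1/\beta$. The Gaussian term contributes at most $C$ to $R(\xi)$. By the AM–GM inequality and Lemma A.3,
$$|\mathbb Ee^{i\xi W_n}|\le\frac1{|J'|}\sum_{j\in J'}e^{-c|J'|\Psi(\xi x_j)}\le\frac1{|J'|}\sum_{j\in J'}e^{-cn\min\{1,\ \|\xi x_ju_\sigma\|_{2\pi}^2+(\xi n/d)^2\}}.$$
Integrating over $n$,
$$R(\xi)\le C+\frac C{|J'|}\sum_{j\in J'}\min\big\{\|\xi x_ju_\sigma\|_{2\pi}^{-2},\ (d/|\xi|)^{2/3}\big\}.$$
Now $x_ju_\sigma\asymp1$ and $\int_{\mathbb R}\min\{z^{-2},M^2\}dz=4M$. So for each integer $l\ge1$, the integral of $R$ over $[l/\beta,(l+1)/\beta]$ is at most $C+C(d/l)^{1/3}$. The high frequencies therefore contribute at most
$$C\sum_{l\ge1}\min\{\ell,l^{-1},dl^{-2}\}\big(1+(d/l)^{1/3}\big)\le C\log d+C(d\min\{\ell,1\})^{1/3}.$$
Since $\Gamma(\ell)\ge d^{1/4}$, the lemma follows. ∎

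**Lemma B.2.** *Let $S,S'$ be walks of the same sweep, for inputs at $\ell_1$ distance at most 1. Let $I,I'$ be $\mathcal F_0$-measurable intervals of lengths $d^{-1/4}\le\ell\le\ell'$.*

1. *For every stopping time $\sigma\le\zeta$,*
$$\mathbb E\Big[\int_\sigma^\zeta\mathbf 1_I(S_t)\,dt\ \Big|\ \mathcal F_\sigma\Big]\le C\big(\ell\sqrt{T'-\sigma}+\Gamma(\ell)\big).$$
2. *Suppose corresponding endpoints of $I-S_0$ and $I'-S_0'$ are within distance $\Delta$. Then $g_t=\mathbf 1_I(S_t)/\ell-\mathbf 1_{I'}(S'_t)/\ell'$ has potential at most $C(\Gamma(\ell)/\ell+\Delta)$.*

*Proof.* We may assume $\zeta>0$. Part 1 follows from Lemma B.1 and the bound on the Gaussian density.

For part 2, it suffices to bound $\mathbb E[\int_\sigma^{T'}g\mid\mathcal F_\sigma]$ for every $\sigma\le\zeta$, and then subtract two such expressions. Replace both increments by Gaussians, at cost $C\Gamma(\ell)/\ell$. Their variances differ by at most $Cn/d$, so their densities differ by at most $C/(d\sqrt n)$. At a further cost $C$, we may use the same Gaussian density $p_n$ for both.

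The two terms are now averages of $p_n$ over $I-S_\sigma$ and $I'-S'_\sigma$. The affine map between these intervals moves each point by at most $\Delta+\beta$. For every $z$,
$$\int|p_n'(z)|\,dn\le C\int_0^\infty|z|n^{-3/2}e^{-cz^2/n}dn\le C.$$
The remaining difference is thus at most $C(\Delta+\beta)$. ∎

## C Anti-concentration

In this appendix and the next, the sweep runs from $\beta$ down to $\alpha$, so $T'=T$. Set $r_0=4(1+2\beta)$. We show that a cell, once entered, is unlikely to have a very small occupation time.

**Lemma C.1.** *Let $I$ be an $\mathcal F_0$-measurable interval of length $h$, and let $\tau$ be a stopping time. On the event $\{\tau<\zeta,\ S_\tau\in I\}$, put*
$$n=T-\tau,\qquad\bar N=\min\{h\sqrt n,n\},\qquad O_I=\int_\tau^\zeta\mathbf 1_I(S_t)\,dt.$$
*For every $\nu\ge r_0^2v$,*
$$\Pr[O_I\le\nu,\ \zeta=T\mid\mathcal F_\tau]\le C(\nu/\bar N)^{1/6}.$$

*Proof.* Condition on $\mathcal F_\tau$ and assume $\nu\le\bar N$. We first show that every interval $I'\ni S_\tau$ of length $r\ge r_0$ satisfies
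$$\Pr[O_{I'}\le\lambda,\ \zeta=T]\le C(\kappa/\sqrt n)^{2/3},\qquad\text{where }\kappa=r+\lambda/r.\tag{5}$$

Assume $\kappa\le\sqrt n$, center $I'$ at zero, and put $R=(\kappa n)^{1/3}\ge r$. Let $\sigma$ be the first time after $\tau$ at which $|S|\ge R$ or the occupation time of $I'$ reaches $2\lambda$, capped at $\zeta$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=(4/r)\mathbf 1_{[-r/4,r/4]}$. Then $|z|-r\le\psi(z)\le|z|$, and (3) gives $\mathcal L_t\psi\le(C/r)\mathbf 1_{I'}$. Optional stopping yields $\mathbb E|S_\sigma|\le C\kappa$. Applying (3) to $z^2$ yields $c\,\mathbb E(\sigma-\tau)\le(R+\beta)^2$.

On the event in (5), either $|S_\sigma|\ge R$ or $\sigma-\tau=n$. Its probability is at most $C\kappa/R+CR^2/n$, which proves (5).

*Case $h>r_0$.* Apply (5) with $\lambda=\nu$ to a subinterval of $I$ of length $r=\min\{h,\sqrt\nu\}$ that contains $S_\tau$. Here $\kappa\le2\sqrt\nu+\nu/h$, so $\kappa/\sqrt n\le3(\nu/\bar N)^{1/2}$. This suffices.

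*Case $h\le r_0$.* Let $r=\nu/h$, so that $r\ge\max\{r_0,\Gamma(h)/h\}$. Let $I'\supseteq I$ be the concentric interval of length $r$, and put $\eta=r/\sqrt n\le\nu/\bar N$. Lemmas A.2 and B.2, with $S'=S$, give
$$\mathbb E(O_I/h-O_{I'}/r)^2\le Cr\sqrt n=C\eta n.$$
If $O_I\le\nu$, then $O_I/h\le\eta\sqrt n$. In that case either $O_{I'}/r\le2\eta^{1/4}\sqrt n$ or $|O_I/h-O_{I'}/r|\ge\eta^{1/4}\sqrt n$. On $\{\zeta=T\}$, the first event has probability at most $C\eta^{1/6}$ by (5). The second has probability at most $C\eta^{1/2}$ by Chebyshev's inequality. ∎

## D Sensitivity

### D.1 Sensitivity of one cell

Let $S,S'$ be walks for inputs at $\ell_1$ distance at most 1, with $|S_0-S'_0|\le1$. Then $|S_t-S_t'|\le1+\beta$ for all $t$.

Fix an $\mathcal F_0$-measurable interval $I$ of length $h$. Let $\tau$ be the first time either walk is in $I$. In this subsection we condition on $\mathcal F_\tau$, on the event $\{\tau<\zeta\}$. With $f_t=\mathbf 1_I(S_t)-\mathbf 1_I(S_t')$, put
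$$Z=\int_\tau^\zeta f_t\,dt,\qquad V=\int_\tau^\zeta|f_t|\,dt,\qquad N=\int_\tau^\zeta\big(\mathbf 1_I(S_t)+\mathbf 1_I(S'_t)\big)dt.$$
Then $|Z|\le V\le N$. By Lemma B.2, $f$ has potential at most $C\Gamma(h)$.

**Lemma D.1** (time near the boundary). *If $r_0\le r\le h$, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi^4\le C$ and $V\le C(N/r+r\Xi)$.*

*Proof.* When $f_t\ne0$, the walk $S_t$ is within $1+\beta$ of an endpoint of $I$. By symmetry it suffices to treat the left endpoint, which we place at zero. Let $U_t$ and $O_t$ be the times that $S$ spends in $[-1-\beta,1+\beta]$ and in $I$ during $[\tau,t]$.

Put $K=1+2\beta\le r/4$. Define the $C^1$ function $\psi$ by $\psi=2$ on $(-\infty,-K]$ and
$$\psi''=-\frac1{2Kr}\mathbf 1_{[-K,K]}+\frac4{r^2}\mathbf 1_{[r/4,r/2]}.$$
Then $1\le\psi\le2$. By (3), for $t<\zeta$,
$$\mathcal L_t\psi\le-\frac{2c_1}r\mathbf 1_{[-1-\beta,1+\beta]}+\frac{C_1}{r^2}\mathbf 1_I$$
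for some constants $c_1,C_1$. Hence $\psi(S_t)\exp(c_1U_t/r-C_1O_t/r^2)$ is a supermartingale up to $\zeta$.

It follows that $\Xi=(c_1U_\zeta/r-C_1O_\zeta/r^2)_+$ satisfies $\Pr[\Xi>s]\le2e^{-s}$. Since $O_\zeta\le N$, we get $U_\zeta\le C(N/r+r\Xi)$. ∎

**Lemma D.2.** *With $\bar N$ as in Lemma C.1,*
$$\mathbb E\big[|Z|^\gamma/N^{\gamma-1};\ \zeta=T\big]\le Cv\,(v/\bar N)^{1/20}.$$

*Proof.* Let $\nu_0=r_0^2v$. On $\{N\le\nu_0\}$ the ratio is at most $\nu_0$. By Lemma C.1, applied to the walk that enters $I$ first, this event contributes at most $Cv\min\{1,v/\bar N\}^{1/6}$. That is within the claimed bound.

For $\nu=2^i\nu_0$ with $i\ge1$, let $\mathcal E_\nu=\{\nu/2<N\le\nu,\ \zeta=T\}$. We claim that
$$\mathbb E[(Z^2/N)^2;\,\mathcal E_\nu]\le Cv^2.\tag{6}$$

If $h\le r_0$, then $\Gamma(h)\le Cv$, and (6) follows from Lemma A.2 with $\lambda=\nu$.

If $h>r_0$, apply Lemma D.1 with $r=\min\{h,\sqrt\nu\}$. On $\mathcal E_\nu$, either $V\le C\nu/h$ or $V\le C\sqrt\nu(1+\Xi)$. The first case contributes at most $C\Gamma(h)^2/h^2=Cv^2$, by Lemma A.2. The second contributes at most $C$, since $|Z|\le V$. This proves (6).

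Now $|Z|^\gamma/N^{\gamma-1}=(Z^2/N)^{21/20}N^{-1/20}$. By Hölder's inequality, (6) and Lemma C.1, the contribution of $\mathcal E_\nu$ is at most
$$Cv^{21/20}\nu^{-1/20}\Pr[\mathcal E_\nu]^{19/40}\le Cv^{21/20}\nu^{-1/20}\min\{1,\nu/\bar N\}^{19/240}.$$
Since $19/240>1/20$, the sum over $\nu$ is at most $Cv^{21/20}\bar N^{-1/20}$. ∎

### D.2 Sensitivity of one neuron

**Lemma D.3.** *Let $P_x$ be the law of the release $(w,b,Y)$ of one neuron with a uniform threshold. For neighbors $x,y\in\mathcal X$, we have $H(P_x,P_y)\le Cm_*^{-1/2}$.*

*Proof.* Define the cells $I_k=((k-\frac12)h-b,\ (k+\frac12)h-b]$ for $k\in\mathbb Z$, and include $b$ in $\mathcal F_0$. Let $S_0(x)=\sum_jx_jw_j\mathbf 1[|w_j|>\beta]$. Given $(w,b)$, the output is $\max\{k,0\}$, where $k$ has law
$$\pi_x(k)=\frac1T\int_0^T\mathbf 1_{I_k}(S_t(x))\,dt.$$
Merging outcomes does not increase $H$, by the reverse triangle inequality in $\ell^\gamma$. Thus $H(P_x,P_y)^\gamma\le\mathbb EH(\pi_x,\pi_y)^\gamma$. By (2), the event $\{\zeta<T\}$ contributes at most $2e^{-cd}$, which is negligible because $m_*\le d$.

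Condition on the weights of magnitude above $\beta$. First consider admissible inputs $x',y'$ with $\|x'-y'\|_1\le1$ and $|S_0(x')-S_0(y')|\le1$. On $\{\zeta=T\}$, (1) gives
$$H(\pi_{x'},\pi_{y'})^\gamma\le\frac CT\sum_k\frac{|Z_k|^\gamma}{N_k^{\gamma-1}},$$
where the sum is over visited cells.

Group the cells by their entrance times: cell $k$ is in group $i\ge0$ if $T-\tau_k\in(2^{-i-1}T,2^{-i}T]$. In group $i$ we have $\bar N_k\ge c2^{-i}h\sqrt d$, because $h\le\sqrt d$.

By Doob's inequality, the range of each walk during the last $2^{-i}T$ time units has expected length at most $C2^{-i/2}\sqrt d$. The grid has a uniform offset independent of $w$, and entering a cell requires crossing one of its endpoints. So the expected size of group $i$ is at most $C2^{-i/2}\sqrt d/h$. For $i=0$, this bound also covers the at most two starting cells.

Lemma D.2 now gives
$$\mathbb E[H(\pi_{x'},\pi_{y'})^\gamma;\ \zeta=T]\le\frac Cd\sum_{i\ge0}\frac{2^{-i/2}\sqrt d}h\,v\Big(\frac{2^iv}{h\sqrt d}\Big)^{1/20}\le Cm_*^{-\gamma/2}.$$

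For general neighbors, cut the segment from $x$ to $y$ into $L=\lceil1+|S_0(x)-S_0(y)|\rceil$ equal pieces. The triangle and Minkowski inequalities give the same bound multiplied by $L^\gamma$. Finally, $\mathbb EL^\gamma\le C$, because $\|x-y\|_1\le1$. ∎

## E The critical width

### E.1 Main results

**Theorem E.1** (Main result I: privacy). *Let $d^{-1/4}\le h\le\sqrt d$, with uniform thresholds. All neighbors $x,y\in\mathcal X$ satisfy*
$$\mathrm{TV}(\mathcal M(x),\mathcal M(y))\le C\sqrt{m/m_*}.$$
*For $\epsilon,\delta\in(0,1)$, the mechanism is $(\epsilon,\delta)$-differentially private whenever*
$$m\le c\,\epsilon^2m_*/\log(2/\delta)\quad\text{and}\quad\delta\ge C\epsilon^{-2}m_*^{-1/21}.$$

**Theorem E.2** (Main result II: attack). *Let $x,y\in\mathcal X\cap\{0,1\}^d$ differ in one pixel, and put $h_0=\min\{1,\alpha/(4\pi)\}$. There is a polynomial-time test between $\mathcal M(x)$ and $\mathcal M(y)$ whose error under each input is at most*

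1. *$Cm_*/m$, if $d^{-1/4}\le h\le\sqrt d$ and the thresholds are uniform;*
2. *$Cm_*/m$, for any thresholds allowed in Algorithm 1, if $d^{-1/4}\le h\le h_0$ or $d^{1/3}\le h\le\sqrt d$;*
3. *$C/m+Cd^{-1/4}$, for any such thresholds, if $h<d^{-1/4}$.*

**Theorem E.3** (one threshold per layer). *Let $h\le\sqrt d$ and $m\ge C\max\{h,1\}\log d$. Let $x,y\in\mathcal X$ agree except that $x_1=0$ and $y_1=1$. With probability at least $1-1/d$ over $(A,b)$, the following holds for all $a,a'\in[0,\beta]$. The output on $x$ with common threshold $a$ differs from the output on $y$ with common threshold $a'$.*

Theorem E.1 follows from Lemmas A.1 and D.3. The neurons are independent, and $m^{1/\gamma}m_*^{-1/2}\le m_*^{-1/42}$ when $m\le m_*$.

Under $(\epsilon,\delta)$-differential privacy, every test errs with probability at least $(1-\delta)/(1+e^\epsilon)$ on one of two neighbors. Hence Theorems E.1 and E.2 imply Theorem 3.2.

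### E.2 Proof of Theorem E.2

Assume $x_1=0$ and $y_1=1$. Until Part 4, assume $h\ge d^{-1/4}$. For one neuron, write $D=w_1$ and $\mathcal E=\{\beta<|D|\le\beta+1\}$, and define the score
$$\Lambda=T\,\mathbf 1_{\mathcal E}\,\mathbf 1[Y\ge1]\,\big(\pi_x(Y)-\pi_y(Y)\big).$$
It can be computed by sorting the row. The test answers $x$ if the sum of the $m$ scores is positive.

Let $S(a)=\sum_jx_jw_j\mathbf 1[|w_j|>a]$. On $\mathcal E$, the corresponding sum for $y$ is $S(a)+D$ for every $a\in[\alpha,\beta]$. Fix the true threshold $u$.

**Part 1: a formula for the mean.** Averaged over $b$, the centers of the cells $I_k$, $k\ge1$, have intensity $1/h$ on $[0,\infty)$. Let $K(z,z')$ be the probability that $z$ and $z'$ lie in the same such cell. Then
$$K(z,z')+K(-z,-z')=\omega(z-z'),\qquad\omega(z):=(1-|z|/h)_+.$$
Put $W_a=S(a)-S(u)$. The symmetry $w\mapsto-w$ gives
$$M(u):=\mathbb E_x\Lambda=\frac d2\int_\alpha^\beta\mathbb E[\omega(W_a)-\omega(W_a+D);\,\mathcal E]\,da.$$
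Under $y$, the integrand is $\mathbb E[\omega(W_a-D)-\omega(W_a);\mathcal E]$. Since $D$ is symmetric and independent of $W_a$, we get $\mathbb E_y\Lambda=-M(u)$.

By Fourier inversion,
$$M(u)=\frac1{\pi h}\int\frac{\sin^2(h\xi/2)}{\xi^2}\;\mathbb E[1-\cos\xi D;\,\mathcal E]\;\Big(d\int_\alpha^\beta\mathbb Ee^{i\xi W_a}da\Big)d\xi.$$
Here $\mathbb Ee^{i\xi W_a}=(1-\Psi_a(\xi))^{\|x\|_1}$, where
$$\Psi_a(\xi)=\mathbb E[1-\cos\xi w_2;\ |w_2|\text{ lies between }u\text{ and }a]\le2-c.$$
This characteristic function is always at least $-e^{-cd}$. It is at least $1/2$ when $d\Psi_a(\xi)\le1/2$.

Let $Q(\xi)$ be $d$ times the measure of $\{a\in[\alpha,\beta]:d\Psi_a(\xi)\le1/2\}$. Applying Lemma A.3 to the factor involving $D$, we obtain
$$M(u)\ge\frac ch\int\frac{\sin^2(h\xi/2)}{\xi^2}\min\{1,\xi^2\}\,Q(\xi)\,d\xi-Ce^{-cd}.\tag{7}$$

**Part 2: lower bounds on the mean.** We first locate the resonant frequencies. For an integer $1\le l\le d^{1/4}$, put $\eta_l=(l/d)^{1/3}$. Suppose
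$$\xi\in[2\pi l/u,\ 2\pi l/u+\eta_l]\quad\text{and}\quad d|a-u|\le c_2\eta_l^{-2}.$$
Every $z$ between $u$ and $a$ then satisfies $|\xi z-2\pi l|\le C\eta_l$. So $d\Psi_a(\xi)\le Cc_2\le1/2$ for a small constant $c_2$. Hence
$$Q(\xi)\ge c\,\eta_l^{-2}\quad\text{on }[2\pi l/u,\ 2\pi l/u+\eta_l].\tag{8}$$
These intervals are disjoint.

*Case $h\le h_0$.* For $l\le h_0/h$, we have $h\xi\le1$ on the interval in (8). Therefore, for every $u$,
$$M(u)\ge ch\sum_{l\le h_0/h}(d/l)^{1/3}\ge c(dh)^{1/3}\ge cv.$$

*Case $h>h_0$.* We have $\Psi_a(\xi)\le C\xi^2|a-u|$ and $h^2\le d$. So $Q(\xi)\ge ch^2$ for $\xi\in[1/h,2/h]$, and (7) gives $M(u)\ge c$ for every $u$. If $h\ge d^{1/3}$, this already reads $M(u)\ge cv$.

For the remaining values of $h$, use (8) with $l=1$:
$$M(u)\ge\frac{cd^{2/3}}h\int_0^{d^{-1/3}}\sin^2\Big(\frac{\pi h}u+\frac{h\theta}2\Big)d\theta-Ce^{-cd}.$$
When $u$ is uniform, $\pi h/u$ has a density comparable to the uniform density on an interval of length at least $c$. The squared sine thus has mean at least $c$ for each $\theta$. Together with $M(u)\ge c$, this gives
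$$\mathbb E_uM(u)\ge c(1+d^{1/3}/h)\ge cv.$$

**Part 3: the second moment.** Consider the cell containing the true value, which is $S(u)$ or $S(u)+D$ on $\mathcal E$. Its offset relative to that value is uniform and independent of $w$. We include this offset in $\mathcal F_0$ in place of $b$. On $\mathcal E$, the weight $D$ is also revealed at time zero.

Split the integral defining $\pi_x(Y)-\pi_y(Y)$ into the two sweeps that start at $u$. Along them, $S(a)-S(u)=\pm X_t(x)$. Thus $|\Lambda|$ is at most the sum of two terms of the form
$$\mathbf 1_{\mathcal E}\Big|\int_0^{T'}\big(\mathbf 1_I(X_t)-\mathbf 1_{I'}(X_t)\big)dt\Big|.$$
Here $I,I'$ are $\mathcal F_0$-measurable intervals of length $h$ that differ by a shift of at most $\beta+1$.

By Lemma B.2, the integrand has potential at most $C\Gamma(h)$. The symmetric difference of $I$ and $I'$ is covered by $C$ intervals of length $\ell=\min\{h,1\}$. Its expected occupation time up to $\zeta$ is at most $C(\ell\sqrt d+\Gamma(\ell))\le C\ell\sqrt d$, because $\ell\ge d^{-1/4}$. Lemma A.2 and (2) give, under either input,
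$$\mathbb E\Lambda^2\le C\,\Gamma(h)\min\{h,1\}\sqrt d=Cv^2m_*.$$

For uniform thresholds, the scores are i.i.d. with mean at least $cv$ under $x$ and at most $-cv$ under $y$. Chebyshev's inequality proves statement 1. For statement 2, condition on all thresholds and use the bounds that hold for every $u$.

**Part 4: finer grids.** If $h<d^{-1/4}$, choose an odd integer $L$ with $h'=Lh\in[d^{-1/4},3d^{-1/4}]$. The attacker draws $j_i$ uniformly from $\{0,\dots,L-1\}$ and sets $b_i'=b_i+j_ih$, which is uniform on $[0,h']$.

Each cell of the grid $(h',b_i')$ is a union of cells of the grid $(h,b_i)$. The coarse output is therefore known whenever $Y_i\ge1$. When $Y_i=0$, the attacker guesses zero. This guess is wrong only if $|(\widetilde Az)_i|\le h'$ for the true input $z$, which has probability at most $C/\sqrt d$ by the Berry–Esseen theorem.

The critical width at step $h'$ is at most $C$. Applying statement 2 to the first $\min\{m,\lceil d^{1/4}\rceil\}$ neurons proves statement 3. ∎

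### E.3 Proof of Theorem E.3

Fix $a,a'\le\beta$ and one neuron, and keep the notation of Appendix E.2. On $\mathcal E$, the two pre-activations before the bias are $z=S(a)$ and $z'=S(a')+D$.

At least one of the two signs of $D$ gives $|z-z'|\ge\beta$. Using also the symmetry $w\mapsto-w$, with probability at least $\Pr[\mathcal E]/4$ we have $\mathcal E$, $|z-z'|\ge\beta$ and $z+z'\ge0$.

The segment between $z$ and $z'$ then contains an interval of length $\beta/2$ inside $[0,\infty)$. A grid boundary falls in this interval with probability $\min\{1,\beta/(2h)\}$. So the two outputs differ with probability at least $c/\max\{h,1\}$.

The pruned matrix changes only when the threshold passes some $|A_{ij}|$. It therefore suffices to consider $a,a'\in\{0\}\cup\{|A_{ij}|\}$. For each of the $(md+1)^2$ choices of indices, condition on the at most two rows that define $a$ and $a'$, and discard the choice if either value exceeds $\beta$. The remaining neurons are independent. By the union bound, the failure probability is at most
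$$(md+1)^2\exp\big(-c(m-2)/\max\{h,1\}\big)\le1/d.\qquad∎$$
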